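# Tractable Bayesian Bounds Miss the Threshold of a Wide Random Array Unless Learning with Errors Is Easy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian lower bounds, such as the Ziv-Zakai bound (ZZB), are used because the minimum mean squared error (MMSE) is hard to compute. This paper asks how tight any such bound can be if it is valid for every instance and computable in time polynomial in the length of the instance. The main model is frequency estimation in Gaussian noise with $m$ randomly placed sensors. The results assume the standard hardness of Learning with Errors.

First, consider a $d$-dimensional input with a bounded density, an aperture $T$ superpolynomial in $m$, and $d\log T$ proportional to $m$. At every fixed noise level above the threshold, every tractable bound is a vanishing fraction of the MMSE, even for $d=1$. For $d\to\infty$, the best exponent of a tractable bound is determined, and it is that of the maximum entropy bound.

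Second, consider arbitrary inputs on a grid, with polynomially many entries and levels. Up to a vanishing term, no tractable bound exceeds the MMSE of the best array with slightly fewer sensors. Every tractable bound that treats the entries separately, as the ZZB does, is smaller than any inverse polynomial. Finally, this last result is extended to Gaussian compressed sensing with polynomially bounded integer inputs and vanishing noise.

## I. Introduction

The minimum mean squared error (MMSE) is the benchmark against which Bayesian estimators and sensing systems are judged. It can rarely be evaluated, so it is usually replaced by a lower bound. A useful bound should hold for every system, be easy to evaluate, and be close to the MMSE.

Several families of bounds aim at these three goals. They are based on the Cauchy-Schwarz inequality [1], the maximum entropy principle [2], functional inequalities [3], and hypothesis testing [4], [5]. The last family, the Ziv-Zakai bound (ZZB), is valued above all for its sensitivity to the *threshold effect* [6], [7]. This is the abrupt rise of the error toward the prior variance when the noise passes a critical level.

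Jeong, Dytso, and Cardone [8], [9] proved that the ZZB holds for arbitrary inputs; see also [10]. They showed that it is tight for mixed inputs in low Gaussian noise. They also exhibited a large class of discrete inputs for which it is not tight in high noise, and they concluded by asking for a new or modified bound.

Behind this request lies a question about all of these families: can any bound meet the three goals? Counterexamples to a particular formula cannot settle it, since a better formula might exist. We show that, if Learning with Errors (LWE) [11] is hard, the answer is negative for typical instances of frequency estimation. We also determine what the best tractable bound can achieve.

The closest earlier work concerns the hardness of *certifying* a property of a random object, such as the restricted isometry property [12] or an upper bound on a random quadratic form [13]. We follow its strategy of constructing bad instances that cannot be told apart from typical ones. Our bad instances use the lossy mode of LWE [14], [15]. Packing LWE samples into the digits of one number is inspired by [16], and the passage to Gaussian matrices by [17], [18].

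Three other lines of work are related. Entropy approximation for general sampling circuits is complete for a zero-knowledge class [19]. Efficient *estimation* in periodic models is hard under lattice assumptions [20]. Lower bounds on mutual information obtained from samples have statistical limits [21]. We are not aware of an earlier average-case computational limit on MMSE lower bounds for a fully specified signal model.

### A. Contributions and Paper Organization

Section II defines tractable bounds and gives the main result, Theorem 1. Under LWE, for a sufficiently wide random array and an arbitrary input, a tractable bound is limited by the distortion of any quantizer whose rate is below capacity. The same section analyzes the MMSE and the exact ZZB without any hardness assumption.

Section III draws the consequences. Suppose that the input has a bounded density, the aperture $T$ is superpolynomial in the number of sensors, and $d\to\infty$. Let $\rho$ be the limiting ratio of the total capacity of the sensors to $d\log T$. We obtain the following values per entry.

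| | $0<\rho<1$ | $\rho>1$ |
|---|---|---|
| MMSE | $\Theta(1)$ | $T^{-2+o(1)}$ |
| Best tractable bound, under LWE | $T^{-2\rho+o(1)}$ | $T^{-2+o(1)}$ |
| ZZB with subexponentially many hypotheses | $O(T^{-2})$ | $O(T^{-2})$ |

The exponent of the MMSE jumps at $\rho=1$, while that of the best tractable bound is continuous. For fixed $d$ and $\rho<1$, the two still differ by at least a power of $T$.

Section III then treats inputs on a grid with polynomially many entries and levels. Under LWE, a tractable bound gains essentially nothing from reading the random array. Moreover, every tractable bound that keeps the entrywise form of the ZZB is trivial there.

### B. Notation

Boldface letters denote vectors and matrices, $\mathbf a_j$ is the $j$th row of $\mathbf A$, and $\mathbf e_i$ is the $i$th standard basis vector. The set $[n_1:n_2]$ consists of the integers from $n_1$ to $n_2$. The norm $\|\cdot\|$ and the distance $\operatorname{dist}$ refer to the maximum norm. Logarithms are natural, $\chi(\theta)=\exp(2\pi\mathrm i\theta)$, and $\equiv$ is entrywise congruence modulo one. We write $\operatorname{Var}(\mathbf X)=\sum_i\operatorname{Var}(X_i)$.

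All limits are taken as $m\to\infty$. A sequence is *negligible* if it is $O(m^{-a})$ for every $a$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

## II. Tractable Bounds with Arbitrary Inputs

An input $\mathbf X\in[0,1]^d$ is observed through

$$
Y_j=\chi(\langle\mathbf a_j,\mathbf X\rangle)+N_j,\qquad j\in[1:m],\tag{1}
$$

where the $N_j\sim\mathcal{CN}(0,\eta)$ are independent. The known matrix $\mathbf A\in[0,T)^{m\times d}$ is the *array*, and $T$ is its *aperture*. For $d=1$, this is the estimation of the frequency of a tone sampled at times $a_1,\dots,a_m$.

The noise level $\eta>0$ is fixed, while $d$, $T$, and $P_{\mathbf X}$ may depend on $m$. For a given array, let

$$
\operatorname{mmse}_i(\mathbf A)=\mathbb E\big[(X_i-\mathbb E[X_i|\mathbf Y])^2\big],\qquad
\operatorname{mmse}(\mathbf A)=\sum_{i=1}^d\operatorname{mmse}_i(\mathbf A).
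$$

The *random array* has independent entries uniform on $[0,T)$.

Let $p(y|\theta)$ be the density of $\chi(\theta)+N_1$, and let $\bar p(y)=\int_0^1p(y|\theta)\,\mathrm d\theta$. The capacity of one sensor is $\mathsf C=D(p(\cdot|\theta)\,\|\,\bar p)$. By symmetry it does not depend on $\theta$, and $0<\mathsf C\le\log(1+1/\eta)$.

**Definition 1.** A *tractable bound* $\mathsf L$ is a sequence of randomized Boolean circuits of size polynomial in $m$. They read binary digits of the entries of $\mathbf A/T$ and output a binary fraction $\mathsf L(\mathbf A)$ such that

$$
\sup_{\mathbf A}\Pr\big(\mathsf L(\mathbf A)>\operatorname{mmse}(\mathbf A)\big)\quad\text{is negligible}.
$$

The circuits may depend in any way on $P_{\mathbf X}$, $\eta$, $d$, and $T$. The bound is *entrywise* if $\mathsf L=\sum_i\mathsf L_i$, where $\mathsf L_i$ satisfies these conditions for $\operatorname{mmse}_i$, uniformly in $i$.

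**Remark 1.** The definition covers Monte Carlo lower confidence bounds, whose confidence can be boosted by taking medians. It covers bounds with free parameters, provided that these are chosen in polynomial time. It also covers bounds with efficiently checkable regularity conditions, since the circuit can output zero when a check fails. The ZZB has the entrywise form, as does any lower bound on the error covariance matrix.

The definition excludes formulas that are valid only for most arrays. In the regimes below, it also excludes a search over all $T^d$ resolution cells, a cost at which the MMSE itself can be simulated.

**Assumption 1 (LWE).** Let $\mathbf B\in\mathbb Z_q^{m\times\lambda}$, $\mathbf s\in\mathbb Z_q^\lambda$, and $\mathbf u\in\mathbb Z_q^m$ be independent and uniform. Let $\boldsymbol\epsilon$ have independent $\mathcal N(0,\lambda)$ entries rounded to the nearest integer. For every constant $b$, circuits of size $\lambda^b$ distinguish $(\mathbf B,\mathbf B\mathbf s+\boldsymbol\epsilon\bmod q)$ from $(\mathbf B,\mathbf u)$ with advantage $\lambda^{-\omega(1)}$. This holds uniformly over $m\le\lambda^b$ and powers of two $q\in[\lambda,\lambda^b]$.

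This is the usual decisional LWE assumption with a polynomial modulus. It is supported by reductions from worst-case lattice problems [11], [22].

### A. A General Limit

**Theorem 1.** *Suppose that Assumption 1 holds. For all $\eta,\Lambda>0$ and $\varepsilon\in(0,1)$, there is a constant $c>0$ with the following property. Let*

$$
T\ge m^c,\qquad d\log T\le\Lambda m,\qquad 1/T\le r\le1,
$$

*and let $\mathcal C\subset\mathbb R^d$ be a finite set with $\log|\mathcal C|\le(1-\varepsilon)m\mathsf C$. Then, for every input on $[0,1]^d$ and every tractable bound, the random array satisfies w.o.p.*

$$
\mathsf L(\mathbf A)\le d\Big(m^cr^2+\Pr\big(\operatorname{dist}(\mathbf X,\mathcal C)>r\big)+e^{-m/c}\Big).\tag{2}
$$

*If $r=1/T$, then (2) also holds for $\operatorname{mmse}(\mathbf A)$, without Assumption 1.*

*Proof:* See Appendix A. ∎

A wide array fails in high noise because it has more distinguishable signals than the channel can carry. An array of aperture about $1/r$ does not have this problem. In the proof, the leading digits of the sensor positions are replaced by LWE samples. The resulting array looks random to every tractable bound. Its leading digits, however, produce so few distinct phase patterns that it performs like the narrow array.

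### B. The MMSE in High Noise

The next result gives a condition under which the observations are useless. Its proof is a soft-covering argument in the style of [23], [24], and it needs no hardness assumption.

**Theorem 2.** *Let $\mathcal B(\mathbf x)=\{\mathbf x':\|\mathbf x'-\mathbf x\|\le m^2/T\}$. Suppose that, for some fixed $\varepsilon>0$,*

$$
\Pr\Big(P_{\mathbf X}(\mathcal B(\mathbf X))\le e^{-(1+\varepsilon)m\mathsf C}\Big)\to1.\tag{3}
$$

*Then the random array satisfies $\mathbb E[\operatorname{mmse}(\mathbf A)]=\operatorname{Var}(\mathbf X)-o(d)$. If $T\mathbf X$ is integer-valued, one may take $\mathcal B(\mathbf x)=\{\mathbf x\}$ instead.*

*Proof:* See Appendix B. ∎

### C. The Exact ZZB

The ZZB of [8, Theorem 1], with $\mathsf M$ hypotheses and valley filling, can be written as

$$
\overline{\mathsf{ZZ}}(\mathbf A,\mathsf M)=\sum_{i=1}^d\int_0^\infty\frac t2\,\sup_{t'\ge t}\frac{\mathsf h(t',i,\mathsf M)}{\mathsf M-1}\,\mathrm dt,
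\qquad
\mathsf h(t,i,\mathsf M)=\sup\int\Big(\sum_kf_k-\max_kf_k\Big).
$$

The last supremum is over $\mathbf u_0,\dots,\mathbf u_{\mathsf M-1}$ with $(\mathbf u_k)_i=kt$. The function $f_k$ is the density of $(\mathbf X-\mathbf u_k,\mathbf Y)$ with respect to a common measure. These suprema need not be tractable, but evaluating them exactly does not help.

**Proposition 1.** *Let $T\ge m$ and $d\log T\le\Lambda m$. There is $c=c(\eta,\Lambda)$ such that, w.o.p., the random array satisfies*

$$
\overline{\mathsf{ZZ}}(\mathbf A,\mathsf M)\le d\big(T^{-2}+\mathsf Me^{-m/c}\big)
$$

*for every $\mathsf M\ge2$ and every input on $[0,1]^d$.*

*Proof:* See Appendix C. ∎

## III. Tightness Analysis

Throughout this section, $\mathbf A$ is the random array unless stated otherwise.

### A. Continuous Distribution

**Theorem 3.** *Suppose that Assumption 1 holds, that $\mathbf X$ has a density on $[0,1]^d$ bounded by $K^d$ for a constant $K$, and that*

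$$
\frac{\log T}{\log m}\to\infty,\qquad\frac{m\mathsf C}{d\log T}\to\rho\in(0,\infty).\tag{4}
$$

1. *If $\rho<1$, then $\operatorname{mmse}(\mathbf A)/\operatorname{Var}(\mathbf X)\to1$ in probability. Yet there is $\delta>0$ such that every tractable bound satisfies $\mathsf L(\mathbf A)\le T^{-\delta}\operatorname{Var}(\mathbf X)$ w.o.p.*
2. *If $d\to\infty$, then, for every $\delta>0$, every tractable bound satisfies w.o.p.*
$$
\mathsf L(\mathbf A)\le d\,T^{-2\min\{\rho,1\}+\delta}.
$$
*The maximum entropy bound (6) is tractable and equals $d\,T^{-2\min\{\rho,1\}+o(1)}$.*
3. *If $d\to\infty$ and $\rho>1$, then $\operatorname{mmse}(\mathbf A)=d\,T^{-2+o(1)}$ w.o.p.*

*Proof:* Fix $\varepsilon\in(0,1/2)$, and put $\beta=\min\{(1-2\varepsilon)\rho,1\}$ and $r=T^{-\beta}$. There is a grid $\mathcal C$ of at most $(2/r)^d$ points within distance $r$ of every point of $[0,1]^d$. By (4), $\log|\mathcal C|\le(1-\varepsilon)m\mathsf C$ for large $m$. Theorem 1, with $\Lambda=2\mathsf C/\rho$, gives w.o.p.

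$$
\mathsf L(\mathbf A)\le d\big(T^{-2\beta+o(1)}+T^{-d/(c\Lambda)}\big).\tag{5}
$$

For every array, $I(\mathbf X;\mathbf Y)\le m\mathsf C$. For a second estimate, divide $[0,1]^d$ into $\lceil Tdm\rceil^d$ equal cubes. Within one cube each phase varies by at most $1/m$. Hence the divergence between the output laws of two points in a cube is at most $4\pi^2/(\eta m)$. The chain rule gives

$$
I(\mathbf X;\mathbf Y)\le\bar I:=\min\Big\{m\mathsf C,\ d\log\lceil Tdm\rceil+\frac{4\pi^2}{\eta m}\Big\}.
$$

Since $h(\mathbf X)\ge-d\log K$, the maximum entropy principle yields

$$
\operatorname{mmse}(\mathbf A)\ge\frac d{2\pi e}\,e^{2h(\mathbf X|\mathbf Y)/d}\ge\frac{d}{2\pi eK^2}\,e^{-2\bar I/d}.\tag{6}
$$

The right side does not depend on the array, so a circuit can output it, rounded down to $O(m)$ digits. By (4), it equals $d\,T^{-2\min\{\rho,1\}+o(1)}$. Taking $\varepsilon$ small in (5) proves part 2.

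If $\rho>1$, choose $\varepsilon$ so that $\beta=1$. Then (5) holds for the MMSE itself, and (6) gives part 3.

Finally, let $\rho<1$. We have

$$
P_{\mathbf X}(\mathcal B(\mathbf x))\le(2Km^2/T)^d=e^{-(1-o(1))m\mathsf C/\rho},
$$

so (3) holds. Also, $\operatorname{mmse}(\mathbf A)\le\operatorname{Var}(\mathbf X)$ and $\operatorname{Var}(\mathbf X)\ge d/(2\pi eK^2)$. Part 1 follows from Theorem 2, Markov's inequality, and (5). ∎

**Example (single tone).** Let $X$ be uniform on $[0,1]$ and $T=2^m$. For every noise level with $\mathsf C<\log2$, the MMSE tends to $1/12$. Under Assumption 1, every tractable bound is exponentially small in $m$. This holds for arbitrarily large fixed $\eta$, so no finite margin in decibels lets a tractable bound reach the prior variance.

**Example (mixed inputs).** Let the entries of $\mathbf X$ be i.i.d. with law $\alpha P_C+(1-\alpha)P_D$ on $[0,1]$, where $P_C$ has a bounded density and $P_D$ has finite support. Assume (4), $d\to\infty$, and $\rho<\alpha$. With probability tending to one, $(\alpha-o(1))d$ entries are farther than $m^2/T$ from every atom. Each contributes a factor $O(m^2/T)$ to $P_{\mathbf X}(\mathcal B(\mathbf X))$, so (3) holds and the MMSE is $\Theta(d)$. Inequality (5) holds for all inputs. Thus, under Assumption 1, every tractable bound is $o(d)$.

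**Remark 2.** A polynomial aperture is enough for an unbounded gap. Fix $\rho<1$ and replace the first condition in (4) by $T=m^a$, so that $d=\Theta(m/\log m)$. If the constant $a$ is large enough, then (3) holds and the term $m^cT^{-2\beta}$ from Theorem 1 is a negative power of $T$. Part 1 of Theorem 3 therefore remains true.

### B. Discrete Distribution

For inputs on a grid, a wide aperture is not needed and the limit is sharper. Let $\operatorname{mmse}^\star(n)$ be the infimum of the MMSE over all arrays with $n$ sensors. The constant $\operatorname{mmse}^\star(m)$ is a valid bound that ignores the array. The next theorem shows that reading the array gains almost nothing.

**Theorem 4.** *Suppose that Assumption 1 holds. Let $d$ and the integer $T\ge1$ be polynomially bounded in $m$, and let $\mathbf X$ have any distribution on $\{0,1/T,\dots,1\}^d$. Fix $a>0$ and $\gamma\in(0,1)$.*

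1. *Every tractable bound satisfies w.o.p.*
$$
\mathsf L(\mathbf A)\le\operatorname{mmse}^\star(m-\lceil m^\gamma\rceil)+m^{-a}.
$$
2. *Every entrywise tractable bound satisfies $\mathsf L(\mathbf A)\le m^{-a}$ w.o.p.*

*Proof:* See Appendix D. ∎

**Example (Bernoulli inputs).** Let $T=1$, and let the entries be i.i.d. $\operatorname{Ber}(p)$ with entropy $H>0$. Suppose that $m\mathsf C/(dH)\to\rho\in(0,1)$. Theorem 2 and the law of large numbers give

$$
\operatorname{mmse}(\mathbf A)=(1-o(1))\,dp(1-p)
$$

in probability. Under Assumption 1, every entrywise tractable bound is at most $m^{-a}$.

Other tractable bounds are not tight either. Take an array with $m-\lceil m^\gamma\rceil$ sensors whose first $\lfloor(\rho-\varepsilon)d\rfloor$ columns are uniform and whose other columns are zero. Lemmas 2 and 3 in Appendix E, applied to a typical set with $\Delta=1$, show that it recovers those entries with probability tending to one. By part 1 of Theorem 4, every tractable bound is w.o.p. at most $(1-\rho+2\varepsilon)\,dp(1-p)$, for each small $\varepsilon>0$.

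The suboptimality result of [8] concerns one formula and a fixed scalar input as $\eta\to\infty$. This example concerns growing dimension at a fixed noise level, and it applies to every tractable replacement of that formula.

The entrywise result does not depend on the periodicity of (1). It also holds for linear measurements, where Definition 1 is read with the digits of an arbitrary real matrix $\mathbf A$ as the input of the circuit.

**Theorem 5.** *Suppose that Assumption 1 holds. Let $\mathbf Y=\mathbf A\mathbf X+\mathbf N$, where $\mathbf N\sim\mathcal N(\mathbf 0,\eta I_m)$ and $\eta\to0$ at any rate. Let $\mathbf X\in\mathbb Z^d$ be arbitrary, with $d$ and $\|\mathbf X\|$ polynomially bounded in $m$. If $\mathbf A$ has i.i.d. $\mathcal N(0,1)$ entries, then, for every $a>0$, every entrywise tractable bound satisfies $\mathsf L(\mathbf A)\le m^{-a}$ w.o.p.*

*Proof:* See Appendix D. ∎

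**Example (sparse regression).** Let $\mathbf X$ be uniform over binary vectors with $k$ ones. Reeves, Xu, and Zadik [25] proved the following for fixed $\delta,\varepsilon>0$. If $k\le d^{1/2-\delta}$, $k/\eta$ exceeds a constant depending on $\delta$ and $\varepsilon$, and

$$
m<(1-\varepsilon)\frac{2k\log(d/k)}{\log(1+k/\eta)},
$$

then $\mathbb E[\operatorname{mmse}(\mathbf A)]=(1-o(1))k$. These conditions hold for $m=k=\lfloor d^{1/3}\rfloor$ and $\eta=1/\log d$. By Theorem 5, under Assumption 1, no entrywise tractable bound can certify even $\operatorname{mmse}(\mathbf A)\ge1/k$ for a typical matrix.

## IV. Conclusion

Under LWE, no Bayesian bound is at once valid for every array, tractable, and tight on random arrays in the regimes studied here. For bounded densities, superpolynomial apertures, and growing dimension, the maximum entropy bound already has the best tractable exponent. For grid inputs with polynomially many entries and levels, every tractable entrywise bound is trivial at a random array.

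Two questions remain open. The first is the best tractable exponent in fixed dimension. The second is whether a similar limit holds for linear measurements when the signal-to-noise ratio per measurement stays bounded.

## References

[1] E. Weinstein and A. J. Weiss, "A general class of lower bounds in parameter estimation," *IEEE Trans. Inf. Theory*, 1988.

[2] A. Xu and M. Raginsky, "Information-theoretic lower bounds on Bayes risk in decentralized estimation," arXiv:1607.00550.

[3] I. Zieder, A. Dytso, and M. Cardone, "An MMSE lower bound via Poincaré inequality," arXiv:2205.05848.

[4] J. Ziv and M. Zakai, "Some lower bounds on signal parameter estimation," *IEEE Trans. Inf. Theory*, 1969.

[5] K. L. Bell, Y. Steinberg, Y. Ephraim, and H. L. Van Trees, "Extended Ziv-Zakai lower bound for vector parameter estimation," *IEEE Trans. Inf. Theory*, 1997.

[6] D. C. Rife and R. R. Boorstyn, "Single-tone parameter estimation from discrete-time observations," *IEEE Trans. Inf. Theory*, 1974.

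[7] N. Merhav, "Threshold effects in parameter estimation as phase transitions in statistical mechanics," *IEEE Trans. Inf. Theory*, 2011.

[8] M. Jeong, A. Dytso, and M. Cardone, "Functional properties of the Ziv-Zakai bound with arbitrary inputs," arXiv:2305.02970.

[9] M. Jeong, A. Dytso, and M. Cardone, "A comprehensive study on Ziv-Zakai lower bounds on the MMSE," arXiv:2404.04366.

[10] M. Tsang, "Ziv-Zakai-type error bounds for general statistical models," arXiv:2306.08660.

[11] O. Regev, "On lattices, learning with errors, random linear codes, and cryptography," *J. ACM*, 2009.

[12] T. Wang, Q. Berthet, and Y. Plan, "Average-case hardness of RIP certification," arXiv:1605.09646.

[13] A. S. Bandeira, D. Kunisky, and A. S. Wein, "Computational hardness of certifying bounds on constrained PCA problems," *ITCS*, 2020.

[14] C. Peikert and B. Waters, "Lossy trapdoor functions and their applications," *STOC*, 2008.

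[15] S. Goldwasser, Y. T. Kalai, C. Peikert, and V. Vaikuntanathan, "Robustness of the learning with errors assumption," *ICS*, 2010.

[16] Z. Brakerski, A. Langlois, C. Peikert, O. Regev, and D. Stehlé, "Classical hardness of learning with errors," *STOC*, 2013.

[17] J. Bruna, O. Regev, M. J. Song, and Y. Tang, "Continuous LWE," *STOC*, 2021.

[18] A. Gupte, N. Vafa, and V. Vaikuntanathan, "Continuous LWE is as hard as LWE and applications to learning Gaussian mixtures," *FOCS*, 2022.

[19] O. Goldreich, A. Sahai, and S. Vadhan, "Can statistical zero knowledge be made non-interactive? or On the relationship of SZK and NISZK," *CRYPTO*, 1999.

[20] M. J. Song, I. Zadik, and J. Bruna, "On the cryptographic hardness of learning single periodic neurons," *NeurIPS*, 2021.

[21] D. McAllester and K. Stratos, "Formal limitations on the measurement of mutual information," arXiv:1811.04251.

[22] C. Peikert, O. Regev, and N. Stephens-Davidowitz, "Pseudorandomness of Ring-LWE for any ring and modulus," *STOC*, 2017.

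[23] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inf. Theory*, 1993.

[24] M. Hayashi, "General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel," *IEEE Trans. Inf. Theory*, 2006.

[25] G. Reeves, J. Xu, and I. Zadik, "The all-or-nothing phenomenon in sparse linear regression," arXiv:1903.05046.

[26] C. E. Shannon, "Certain results in coding theory for noisy channels," *Information and Control*, 1957.

## Appendix A: Proof of Theorem 1

We use Lemmas 1–3 of Appendix E and take $m$ large. Set

$$
b=\Big\lceil\frac{24\Lambda}{\varepsilon\mathsf C}\Big\rceil,\qquad\lambda=\lceil\sqrt m\,\rceil,\qquad c\ge3b+3,
$$

and let $q\in[m^b,2m^b]$ be a power of two. Let $k\ge0$ be the least integer such that $T_0:=Tq^{-k}\le1/r$. Then

$$
\frac1{qr}<T_0\le\frac1r,\qquad k\le1+\frac{\log T}{b\log m},\qquad d\log m\le\frac{\Lambda m}{c}.\tag{7}
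$$

In particular, $d\le m$ and $dk\le m$.

**Step 1: the planted array.** Let $\mathbf U\in[0:q-1]^{m\times dk}$ have columns indexed by $(i,\ell)\in[1:d]\times[1:k]$. Let $\mathbf V$ be independent and uniform on $[0,1)^{m\times d}$. Define

$$
\mathbf A=\mathbf W+T_0\mathbf V,\qquad W_{ji}=T\sum_{\ell=1}^kU_{j,(i,\ell)}\,q^{-\ell}.
$$

The binary digits of $A_{ji}/T$ are those of the $U_{j,(i,\ell)}$, followed by those of $V_{ji}$. Thus a uniform $\mathbf U$ gives the random array.

Now take $\mathbf U=\mathbf B\mathbf S+\mathbf E\bmod q$, as in Lemma 1. By that lemma, it suffices to show that $\operatorname{mmse}(\mathbf A)$ is w.o.p. at most the right side of (2). All entries of $\mathbf E$ are w.o.p. at most $\lambda$ in absolute value. Fix any such $(\mathbf B,\mathbf S,\mathbf E)$.

**Step 2: $\mathbf W$ produces few phase patterns.** For $\mathbf x\in[0,1]^d$ and $\ell\in[0:k]$, let $f_{i,\ell}$ be the fractional part of $Tx_iq^{-\ell}$. For $\ell\ge1$, the number

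$$
z_{i,\ell}=qf_{i,\ell}-f_{i,\ell-1}
$$

is an integer. Let $\mathbf f$, $\mathbf f^-$, and $\mathbf z$ have entries $f_{i,\ell}$, $f_{i,\ell-1}$, and $z_{i,\ell}$, respectively, for $\ell\in[1:k]$.

Since $\mathbf U$ is an integer matrix, $\mathbf W\mathbf x\equiv\mathbf U\mathbf f$. Using $\mathbf f=(\mathbf z+\mathbf f^-)/q$ and $\mathbf U-\mathbf E=\mathbf B\mathbf S\pmod q$, we obtain

$$
\mathbf W\mathbf x\equiv\mathbf E\mathbf f+(\mathbf U-\mathbf E)\mathbf f
\equiv\frac{\mathbf B(\mathbf S\mathbf z\bmod q)}q+\mathbf E\mathbf f+\frac{\mathbf U-\mathbf E}{q}\,\mathbf f^-.\tag{8}
$$

The matrices multiplying $\mathbf f$ and $\mathbf f^-$ on the right have entries bounded by $\lambda$ and $2$, respectively.

Let the *label* of $\mathbf x$ consist of $\mathbf S\mathbf z\bmod q$ and the $d(k+1)$ integers $\lfloor m^3f_{i,\ell}\rfloor$. There are at most $q^\lambda m^{3d(k+1)}$ labels. By (8), if $\mathbf x$ and $\mathbf x'$ share a label, then every entry of $\mathbf W(\mathbf x-\mathbf x')$ is within

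$$
dk(\lambda+2)m^{-3}\le1/m
$$

of an integer.

**Step 3: a small codebook.** Let $\mathcal S=\{\mathbf x\in[0,1]^d:\operatorname{dist}(\mathbf x,\mathcal C)\le r\}$. We may assume that it is nonempty, since otherwise (2) is immediate.

Partition $\mathcal S$ into at most $|\mathcal C|(2m^2)^d$ cells of diameter at most $r/m^2$. Within a cell, each entry of $T_0\mathbf V\mathbf x$ varies by at most $T_0dr/m^2\le1/m$. Split each cell according to the labels, and let $\mathcal R$ contain one representative of each nonempty class. This set does not depend on $\mathbf V$. By (7),

$$
\begin{aligned}
\log|\mathcal R|&\le\log|\mathcal C|+3d\log m+\lambda\log q+3d(k+1)\log m\\
&\le(1-\varepsilon)m\mathsf C+\Lambda m\Big(\frac3b+\frac9c\Big)+o(m)\\
&\le(1-\varepsilon/2)\,m\mathsf C.
\end{aligned}
$$

If $\bar{\mathbf x}$ is the representative of $\mathbf x\in\mathcal S$, then, for every $\mathbf V$ and every $j$,

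$$
\big|\chi(\langle\mathbf a_j,\mathbf x\rangle)-\chi(\langle\mathbf a_j,\bar{\mathbf x}\rangle)\big|\le4\pi/m.\tag{9}
$$

**Step 4: estimation.** Put $\Delta=m/T_0$. If $\|\mathbf x-\mathbf x'\|\ge\Delta$, Lemma 2 shows that $\mathbf A(\mathbf x-\mathbf x')\bmod1$ has a density bounded by $(1+1/m)^m\le3$. Lemma 3 gives an estimator $\hat{\mathbf X}\in\mathcal R$ such that

$$
\Pr\big(\|\hat{\mathbf X}-\bar{\mathbf x}\|\ge\Delta\ \big|\ \mathbf X=\bar{\mathbf x}\big)\le e^{-c_1m},\qquad\bar{\mathbf x}\in\mathcal R.
$$

Here $c_1=c_1(\eta,\varepsilon)>0$, and the probability includes $\mathbf V$.

By (9), the likelihood ratio of the output under $\mathbf x$ to that under $\bar{\mathbf x}$ has second moment at most $\exp(32\pi^2/(\eta m))\le2$. The Cauchy-Schwarz inequality therefore gives

$$
\Pr\big(\|\hat{\mathbf X}-\bar{\mathbf x}\|\ge\Delta\ \big|\ \mathbf X=\mathbf x\big)\le\sqrt2\,e^{-c_1m/2},\qquad\mathbf x\in\mathcal S.
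$$

Outside this error event, $\|\hat{\mathbf X}-\mathbf x\|\le\Delta+r/m^2\le2mqr$. Average over $\mathbf X$ and apply Markov's inequality in $\mathbf V$. Except with probability $\sqrt2e^{-c_1m/4}$, we obtain

$$
\operatorname{mmse}(\mathbf A)\le d\Big((2mqr)^2+\Pr(\mathbf X\notin\mathcal S)+e^{-c_1m/4}\Big).
$$

The estimator is inefficient and depends on $\mathbf S$. Neither matters, because for each fixed realization of the construction it is a legitimate estimator for the array $\mathbf A$.

We have $(2mq)^2\le m^c$, and we may enlarge $c$ so that $c\ge4/c_1$. This proves (2). If $r=1/T$, then $k=0$ and the planted array is the random array, which proves the last assertion. ∎

## Appendix B: Proof of Theorem 2

We first introduce a dither. Let $\boldsymbol\Phi$ be independent and uniform on $[0,1)^m$, and set

$$
Y'_j=\chi(\Phi_j)Y_j,\qquad
\boldsymbol\theta(\mathbf x)=\boldsymbol\Phi+\mathbf A\mathbf x\bmod1,\qquad
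w(\boldsymbol\theta,\mathbf y)=\prod_{j=1}^m\frac{p(y_j|\theta_j)}{\bar p(y_j)}.\tag{10}
$$

A known rotation does not change the MMSE. Given $(\mathbf A,\boldsymbol\Phi)$ and $\mathbf X=\mathbf x$, the vector $\mathbf Y'$ has density $w(\boldsymbol\theta(\mathbf x),\cdot)$ with respect to $Q=\bar p^{\otimes m}$. For every $\mathbf x$, the vector $\boldsymbol\theta(\mathbf x)$ is uniform and independent of $\mathbf A$.

Fix $i$ and let $g(\mathbf x)=x_i-\mathbb E[X_i]$, so that $|g|\le1$. Write $w_{\mathbf x}=w(\boldsymbol\theta(\mathbf x),\mathbf y)$. Let $\mathbb E_0$ denote expectation over $(\mathbf A,\boldsymbol\Phi)$ and an independent $\mathbf y\sim Q$. Then

$$
\operatorname{Var}(X_i)-\mathbb E[\operatorname{mmse}_i(\mathbf A)]
=\mathbb E\big[\mathbb E[g(\mathbf X)|\mathbf Y,\mathbf A]^2\big]
\le\mathbb E_0\Big|\int g\,w_{\mathbf x}\,\mathrm dP_{\mathbf X}\Big|.\tag{11}
$$

Put $\tau=e^{(1+\varepsilon/2)m\mathsf C}$ and $\tilde w_{\mathbf x}=w_{\mathbf x}\mathbf 1\{w_{\mathbf x}\le\tau\}$. The conditional mean $\mu=\mathbb E_0[\tilde w_{\mathbf x}|\mathbf y]$ is at most one and does not depend on $\mathbf x$. The number $\delta_m=\mathbb E_0[w_{\mathbf x}-\tilde w_{\mathbf x}]$ is the probability that a sum of $m$ i.i.d. information densities of mean $\mathsf C$ exceeds $\log\tau$. Hence $\delta_m\to0$.

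Let $\mathcal G=\{\mathbf x:P_{\mathbf X}(\mathcal B(\mathbf x))\le e^{-(1+\varepsilon)m\mathsf C}\}$. With all integrals taken against $P_{\mathbf X}$,

$$
\int gw_{\mathbf x}=\int_{\mathcal G}g(\tilde w_{\mathbf x}-\mu)+\mu\int_{\mathcal G}g+\int_{\mathcal G}g(w_{\mathbf x}-\tilde w_{\mathbf x})+\int_{\mathcal G^c}gw_{\mathbf x}.
$$

Since $\int g=0$, the last three terms contribute at most $\delta_m+2P_{\mathbf X}(\mathcal G^c)$ to (11).

For the first term, fix $\mathbf y$ and consider $\operatorname{Cov}(\tilde w_{\mathbf x},\tilde w_{\mathbf x'})$. Its absolute value is always at most $\tau$. If $\mathbf x'\notin\mathcal B(\mathbf x)$, Lemma 2 shows that the joint density of $(\boldsymbol\theta(\mathbf x),\boldsymbol\theta(\mathbf x'))$ lies between $(1-m^{-2})^m$ and $(1+m^{-2})^m$. In the integer case it equals one. For such pairs, the covariance is therefore at most $2/m$ in absolute value.

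By the definition of $\mathcal G$, the second moment of the first term is at most $2/m+e^{-\varepsilon m\mathsf C/2}$. Thus (11) tends to zero uniformly in $i$. Summing over $i$ completes the proof. ∎

## Appendix C: Proof of Proposition 1

Let $D(\mathbf u)=\sum_j|\chi(\langle\mathbf a_j,\mathbf u\rangle)-1|^2$. We first show that, for some $\delta=\delta(\Lambda)>0$, w.o.p.

$$
D(\mathbf u)\ge\delta^2m\qquad\text{whenever }1/T\le\|\mathbf u\|\le1.\tag{12}
$$

For large $m$, we have $d\le m\le T$. The grid $(Tdm)^{-1}\mathbb Z^d$ then has at most $T^{4d}\le e^{4\Lambda m}$ points in $[-1,1]^d$.

Consider a grid point $\mathbf u$ with $\|\mathbf u\|\ge1/(2T)$. By Lemma 2, $\mathbf A\mathbf u\bmod1$ has density at most $3^m$. The probability that $\mathbf A\mathbf u$ is within Euclidean distance $\delta\sqrt m$ of $\mathbb Z^m$ is thus at most $(3\delta\sqrt{2\pi e})^m$. For small $\delta$, a union bound excludes this event at all these grid points, w.o.p.

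Rounding any $\mathbf u$ in (12) toward zero gives one of these points and changes each phase by at most $1/m$. Since $|\chi(\theta)-1|\ge4\operatorname{dist}(\theta,\mathbb Z)$, we get $D(\mathbf u)\ge16(\delta\sqrt m-1/\sqrt m)^2$. This proves (12).

Next,

$$
\sum_kf_k-\max_kf_k\le\sum_{k<l}\min\{f_k,f_l\}\le\sum_{k<l}\sqrt{f_kf_l}.
$$

The integral of $\sqrt{f_kf_l}$ is zero if $\|\mathbf u_k-\mathbf u_l\|>1$, because the supports are disjoint. Otherwise it is at most the Gaussian Bhattacharyya coefficient $\exp(-D(\mathbf u_k-\mathbf u_l)/(4\eta))$.

Since $\|\mathbf u_k-\mathbf u_l\|\ge t$, the ratio $\mathsf h(t,i,\mathsf M)/(\mathsf M-1)$ is zero for $t>1$ and at most $\mathsf Me^{-\delta^2m/(4\eta)}$ for $t\in[1/T,1]$. It is always at most one. Valley filling and integration in $t$ give the result. ∎

## Appendix D: Proofs of Theorems 4 and 5

We use Lemmas 1 and 4 of Appendix E. Throughout, $\mathbf U\in[0:q-1]^{m\times d}$, and $\mathbf V$ is independent and uniform on $[0,1)^{m\times d}$. In the planted case $\mathbf U=\mathbf B\mathbf S+\mathbf E\bmod q$, we work on the event that all entries of $\mathbf E$ are at most $\lambda$ in absolute value.

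For the model (1), let $\psi_j=Y_j/|Y_j|$. Given the array and $\mathbf X=\mathbf x$, its mean is $\kappa\chi(\langle\mathbf a_j,\mathbf x\rangle)$, where $\kappa=\mathbb E[(1+N_1)/|1+N_1|]$. This constant is real by symmetry. It is positive because $p(y|0)>p(-\bar y|0)$ whenever $\operatorname{Re}y>0$.

### A. Theorem 4, Part 1

The idea, as in LWE encryption [11], is to hide a good array under a pseudorandom mask. Let $n=\lceil m^\gamma\rceil$ and $\lambda=\lceil m^{\gamma/2}\rceil$. Choose an array with $m-n$ sensors whose MMSE is within $m^{-a}/2$ of $\operatorname{mmse}^\star(m-n)$. Let $\mathbf G$ be this array preceded by $n$ zero rows.

Take a polynomially bounded power of two $q$ such that $\delta:=dT(\lambda+1)/q\le m^{-a-1}/d$, and define

$$
\mathbf A=\frac Tq\Big(\big((\mathbf U+\lfloor q\mathbf G/T\rfloor)\bmod q\big)+\mathbf V\Big).
$$

A uniform $\mathbf U$ gives the random array. In the planted case, let $\mathbf z=T\mathbf x\in[0:T]^d$ and $\mathbf s=\mathbf S\mathbf z\bmod q$. Then

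$$
\mathbf A\mathbf x\equiv\mathbf B\mathbf s/q+\mathbf G\mathbf x+\boldsymbol\xi,\qquad\|\boldsymbol\xi\|\le\delta.
$$

The first $n$ rows of $\mathbf G$ vanish, and $\lambda\log q=o(n)$. By Lemma 4, w.o.p. over $\mathbf B$, the first $n$ sensors determine $\mathbf s$ with negligible error probability, uniformly in $\mathbf x$.

Multiply each remaining $Y_j$ by $\chi(-\langle\mathbf b_j,\mathbf s\rangle/q)$. With the correct $\mathbf s$, the result has divergence at most $4\pi^2m\delta^2/\eta$ from the output of the chosen array. By Pinsker's inequality, the total variation distance is $O(\delta\sqrt m)$.

Now apply the conditional mean estimator of the chosen array. Its loss is bounded by $d$, so w.o.p.

$$
\operatorname{mmse}(\mathbf A)\le\operatorname{mmse}^\star(m-n)+\tfrac12m^{-a}+O(m^{-a-1/2}).
$$

Lemma 1 proves part 1. ∎

### B. Theorem 4, Part 2

Fix an index $i=i(m)$. Let $\lambda=\lceil\sqrt m\,\rceil$, and let $q\ge16\pi dT(\lambda+1)$ be a polynomially bounded power of two. With an independent uniform $\mathbf b'\in\mathbb Z_q^m$, define

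$$
\mathbf F=\frac1q\Big(\big((\mathbf U+\mathbf b'\mathbf e_i^{\mathsf T})\bmod q\big)+\mathbf V\Big),\qquad\mathbf A=T\mathbf F.\tag{13}
$$

A uniform $\mathbf U$ again gives the random array. In the planted case, every integer vector $\mathbf z$ with $\|\mathbf z\|\le T$ satisfies

$$
\mathbf F\mathbf z\equiv\frac1q\,[\mathbf B\ \ \mathbf b']\begin{pmatrix}\mathbf S\mathbf z\\ z_i\end{pmatrix}+\boldsymbol\xi,\qquad\|\boldsymbol\xi\|\le\frac1{16\pi}.\tag{14}
$$

Take $\mathbf z=T\mathbf x$ and apply Lemma 4 with all $m$ sensors and dimension $\lambda+1$. It recovers $z_i\bmod q$, and hence $x_i$, with negligible error probability. Thus $\operatorname{mmse}_i(\mathbf A)\le m^{-a}/d$ w.o.p.

By Lemma 1, $\Pr(\mathsf L_i(\mathbf A)>m^{-a}/d)$ is negligible for the random array. The sequence $i(m)$ was arbitrary, so this holds uniformly in $i$. A union bound over the $d$ entries proves part 2. ∎

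### C. Theorem 5

Let $T\ge1$ now denote a polynomial bound on $\|\mathbf X\|$, and define $\lambda$, $q$, and $\mathbf F$ as in (13). Since $\eta\to0$, there are powers of two $\sigma=O(\log m)$ with

$$
\sigma^2/\log m\to\infty,\qquad\eta\sigma^2/\log m\to0.
$$

Let $\varphi$ be the $\mathcal N(0,\sigma^2)$ density. Given $\mathbf F$, draw independent integers $J_{jl}$ with $\Pr(J_{jl}=v)\propto\varphi(v+F_{jl})$, and set $\mathbf A=(\mathbf J+\mathbf F)/\sigma$. A polynomial-size circuit can sample the digits read by the bound with negligible error, by restricting to $|v|\le m$ and computing the weights to $m$ bits.

If $\mathbf U$ is uniform, the entries of $\sigma\mathbf A$ are independent with density $\varphi(t)/\sum_{v\in\mathbb Z}\varphi(t+v)$. By Poisson summation, the denominator is $1+O(e^{-2\pi^2\sigma^2})$. Hence $\mathbf A$ is within negligible total variation distance of a standard Gaussian matrix.

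In the planted case, let $\psi_j=\chi(\sigma Y_j)$. Since $\mathbf J\mathbf x$ is an integer vector,

$$
\mathbb E[\psi_j\mid\mathbf A,\mathbf X=\mathbf x]=\kappa\,\chi\big((\mathbf F\mathbf x)_j\big),\qquad\kappa=e^{-2\pi^2\sigma^2\eta}=m^{-o(1)}.
$$

By (14) and Lemma 4, w.o.p. over the construction, $x_i\bmod q$ is recovered with error probability at most $q^{\lambda+1}e^{-\kappa^2m/32}$. This is negligible, and $q>2T$ determines $x_i$. With the estimate restricted to $[-T,T]$, the loss is at most $4T^2$. Therefore $\operatorname{mmse}_i(\mathbf A)\le m^{-a}/d$ w.o.p. Lemma 1 and a union bound finish the proof as in Appendix D-B. ∎

## Appendix E: Ancillary Lemmas

### A. Planting

**Lemma 1.** *Suppose that Assumption 1 holds. Let $m^\gamma\le\lambda\le m$ for a constant $\gamma>0$. Let $n$ and the power of two $q\ge\lambda$ be polynomially bounded. Let $\mathbf B\in\mathbb Z_q^{m\times\lambda}$ and $\mathbf S\in\mathbb Z_q^{\lambda\times n}$ be uniform, and let $\mathbf E$ have i.i.d. rounded $\mathcal N(0,\lambda)$ entries, all independent.*

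*Let $\Psi$ be a randomized map from $\mathbb Z_q^{m\times n}$ to arrays, and let $\tau$ be a deterministic sequence. Assume that:*

- *given $\mathbf U$, a polynomial-size circuit samples the digits of $\Psi(\mathbf U)$ read by a tractable bound $\mathsf L$, with uniformly negligible error;*
- *for uniform $\mathbf U$, the law of $\Psi(\mathbf U)$ is within negligible total variation distance of that of $\mathbf A$;*
- *$\operatorname{mmse}(\Psi(\mathbf B\mathbf S+\mathbf E\bmod q))\le\tau$ w.o.p.*

*Then $\mathsf L(\mathbf A)\le\tau$ w.o.p. The same holds for $\mathsf L_i$ and $\operatorname{mmse}_i$.*

*Proof:* Replace the columns of $\mathbf B\mathbf S+\mathbf E$ by uniform columns, one at a time. Given $\mathbf B$, a circuit can sample all the other columns with negligible error. By Assumption 1, each replacement changes the acceptance probability of a polynomial-size circuit negligibly. There are polynomially many replacements, so $\mathbf B\mathbf S+\mathbf E\bmod q$ is indistinguishable from uniform.

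Consider the circuit that accepts $\mathbf U$ when $\mathsf L(\Psi(\mathbf U))>\tau$. On the planted matrix, it accepts with negligible probability, because $\mathsf L$ is valid for every array. It therefore accepts a uniform matrix with negligible probability as well. ∎

### B. Distribution of a Phase

**Lemma 2.** *Let $\mathbf v$ be uniform on $[0,R)^d$, let $\mathbf u\ne\mathbf 0$, and let $t\in\mathbb R$. The density of $t+\langle\mathbf v,\mathbf u\rangle\bmod1$ differs from one by at most $1/(R\|\mathbf u\|)$. It equals one if $R\|\mathbf u\|$ is an integer.*

*Proof:* Condition on all entries of $\mathbf v$ except one for which $|u_i|=\|\mathbf u\|$. Before reduction modulo one, the phase is uniform on an interval of length $\ell=R\|\mathbf u\|$. After reduction, its density lies between $\lfloor\ell\rfloor/\ell$ and $\lceil\ell\rceil/\ell$. ∎

### C. Threshold Decoding

The next lemma adapts Shannon's argument [26].

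**Lemma 3.** *Let $\Delta>0$, and let $\mathcal R\subset[0,1]^d$ be nonempty with $\log|\mathcal R|\le(1-\varepsilon)m\mathsf C$. Let $\mathbf A$ be random, and suppose that $\mathbf A(\mathbf x-\mathbf x')\bmod1$ has density at most $3$ whenever $\mathbf x,\mathbf x'\in\mathcal R$ and $\|\mathbf x-\mathbf x'\|\ge\Delta$. Then there are a randomized estimator $\hat{\mathbf X}\in\mathcal R$ for (1) and $c_1=c_1(\eta,\varepsilon)>0$ such that, for large $m$,*

$$
\Pr\big(\|\hat{\mathbf X}-\mathbf x\|\ge\Delta\ \big|\ \mathbf X=\mathbf x\big)\le e^{-c_1m},\qquad\mathbf x\in\mathcal R.
$$

*Proof:* Use the dither (10) and let $\tau=e^{(1-\varepsilon/2)m\mathsf C}$. Output any $\mathbf x'\in\mathcal R$ with $w(\boldsymbol\theta(\mathbf x'),\mathbf Y')>\tau$. If there is none, output a fixed element of $\mathcal R$.

For the true input, $\log w(\boldsymbol\theta(\mathbf x),\mathbf Y')$ is a sum of i.i.d. variables $\iota_j$ with $\mathbb E[\iota_j]=\mathsf C$ and $\mathbb E[e^{-\iota_j}]=1$. By the Chernoff bound, it is at most $\log\tau$ with exponentially small probability.

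Now let $\|\mathbf x'-\mathbf x\|\ge\Delta$. The pair $(\boldsymbol\theta(\mathbf x),\mathbf Y')$ is independent of $\mathbf A$. Conditionally on this pair, $\boldsymbol\theta(\mathbf x')$ therefore has density at most $3$. Since $\int w(\boldsymbol\theta,\mathbf y)\,\mathrm d\boldsymbol\theta=1$, Markov's inequality shows that $\mathbf x'$ passes the test with probability at most $3/\tau$. The sum over all such $\mathbf x'$ is at most $3e^{-\varepsilon m\mathsf C/2}$. ∎

### D. Decoding a Short Linear Message

**Lemma 4.** *Let $\mathbf B\in\mathbb Z_q^{n\times\lambda}$ be uniform. Except with probability $q^\lambda e^{-n/32}$, it has the following property. Suppose that $\psi_1,\dots,\psi_n$ are independent, $|\psi_j|\le1$, and*

$$
\mathbb E[\psi_j]=\kappa\,\chi\big(\langle\mathbf b_j,\mathbf s\rangle/q+\xi_j\big),\qquad\kappa>0,\qquad|\xi_j|\le\frac1{16\pi},
$$

*for some $\mathbf s\in\mathbb Z_q^\lambda$. Then, except with probability $q^\lambda e^{-\kappa^2n/32}$, the vector $\mathbf s$ is the unique maximizer of*

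$$
\Gamma(\mathbf s')=\operatorname{Re}\sum_{j=1}^n\psi_j\,\chi\big(-\langle\mathbf b_j,\mathbf s'\rangle/q\big).
$$

*Proof:* For nonzero $\mathbf t\in\mathbb Z_q^\lambda$, the variables $\chi(\langle\mathbf b_j,\mathbf t\rangle/q)$ are independent and have mean zero. Hoeffding's inequality and a union bound show that, except with probability $q^\lambda e^{-n/32}$,

$$
\operatorname{Re}\sum_j\chi(\langle\mathbf b_j,\mathbf t\rangle/q)\le n/4\qquad\text{for all }\mathbf t\ne\mathbf 0.
$$

Fix such a $\mathbf B$. Since $|\chi(\xi_j)-1|\le1/8$, we have $\mathbb E[\Gamma(\mathbf s)]\ge7\kappa n/8$, while $\mathbb E[\Gamma(\mathbf s')]\le3\kappa n/8$ for $\mathbf s'\ne\mathbf s$. An error requires one of these $q^\lambda$ statistics to deviate from its mean by at least $\kappa n/4$ in a specified direction. By Hoeffding's inequality, each such event has probability at most $e^{-\kappa^2n/32}$. ∎
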